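\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Eigenmode Activation under Constant Envelope MIMO Signaling: Explicit Bounds and a High-SNR Example}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Water-filling gives in closed form the power at which each eigenmode of a Gaussian MIMO channel comes into use. This paper studies that power when the input vector has a constant norm $R$. For a real deterministic $n\times n$ channel $H$ with unit noise variance and singular values $\lambda_1\geq\dots\geq\lambda_n$, let $S_m=\sum_{j<m}(\lambda_j^2-\lambda_m^2)/\lambda_j^4$. It is shown that the optimal input leaves mode $m$ unused if $R^2\leq S_m$, uses it if $R^2>320(m-1)^2S_m$, and uses every mode that water-filling uses. When the $m-1$ stronger gains are equal, the factor $320(m-1)^2$ improves to $3.464$. In general, however, no absolute constant can replace it. For all large $n$, an invertible channel is constructed whose weakest mode stays unused while $R^2/\tr(H^TH)^{-1}\leq\sqrt{\ln n}/(9\ln\ln n)$. Throughout this range, a constant envelope attains the capacity under the peak power constraint exactly. Hence, in sufficiently high dimension, a constant envelope can be lossless even though the power suffices to run all the eigenmodes simultaneously at an arbitrarily high SNR. For the identity channel this is impossible above an SNR of $3.464$.
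\end{abstract}

\section{Introduction}\label{intro}
Smith \cite{Smith} proved that an amplitude constraint turns the optimal input of the scalar Gaussian channel into a finite constellation. For the identity channel in two or more dimensions, the mass points are replaced by finitely many concentric spheres \cite{Shamai,RC2}. Dytso, Al, Poor and Shamai \cite{DAPS} determined when one sphere is enough. Under the constraint $\|X\|\leq R$ in $\mathbb R^n$, this happens exactly for $R\leq\bar R_n$, where $\bar R_n^2\geq n$ and $\bar R_n^2/n\to c_*\approx3.463$. Subsequent transitions in dimensions one and two were located rigorously in \cite{Liu}.

Much less is known for unequal gains. Rassouli and Clerckx \cite{RC} imposed the constant envelope constraint $\|X\|=R$ on the channel $\diag\{\lambda,1\}$. Besides treating discreteness and degrees of freedom, they compared the optimal input with water-filling through the envelope $R^t$ at which the weaker mode first receives power. Their numerical values of $R^t$ follow the water-filling threshold for $\lambda$ near one and then turn downward. Dytso, Barletta and Kramer \cite{DBK} proved the corresponding integral criterion for $2\times2$ channels with a small peak constraint, and plotted the same comparison. They also showed that the optimal peak-limited input has a constant envelope when $R^2\leq n/\lambda_1^2$, where $\lambda_1$ is the largest gain. To our knowledge, the comparison with water-filling has remained numerical and confined to two modes.

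Here we ask how far it extends. For every channel and every mode, we give an explicit quantity $S_m$ that determines the activation power up to a factor depending only on the index $m$, and we prove that activation never comes later than under water-filling. For two modes, this locates $R^t$ within a factor of $1.861$ for all $\lambda>1$. The same factor works in every dimension if the stronger gains are equal, which suggests a law free of the dimension. Our main result is an example showing that no such law holds. In this example a constant envelope is exactly optimal under the peak constraint, at an SNR per mode that tends to infinity with the dimension. No finiteness theorem for the support is used.

The lower bound on the activation power is a weighted version of the subharmonicity argument of \cite{DBK}. One of the upper bounds tests the optimality condition at the origin, as in \cite{DAPS}. There the input is known to be uniform on a sphere; here it is unknown, and a variational identity takes the place of that knowledge. The example needs a different idea. It has many modes of gain one and a few weak modes with geometrically decreasing gains. Informally, when a symbol leaves a noticeable amount of power to the weak modes, the receiver confuses it, with probability above one half, with symbols that leave less. This forces the power remaining after each successive weak mode to decay geometrically, until none is left.

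Section \ref{sm} fixes the model and section \ref{main} contains the two theorems, which are proved in sections \ref{p1} and \ref{p2}. Section \ref{asym} draws consequences in limiting regimes, section \ref{num} evaluates the bounds on three channels, and section \ref{conc} records what remains open.

\section{System model}\label{sm}
After a singular value decomposition, the channel is
\begin{equation}
Y=HX+W,\qquad H=\diag\{\lambda_1,\dots,\lambda_n\},\qquad \lambda_1\geq\dots\geq\lambda_n\geq0,\quad\lambda_{n-1}>0,
\end{equation}
where $W\sim N(0,I_n)$ is independent of $X$. For an input law $\nu$, let $f_\nu$ be the output density and $I(\nu)$ the mutual information in nats. Let $C$ be the maximum of $I(\nu)$ over the laws on the sphere $\|x\|=R$, where $R>0$. The value $\lambda_n=0$ is allowed because it yields the peak-limited channel with gains $\lambda_1,\dots,\lambda_{n-1}$: the last coordinate absorbs the unused power.

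For a compactly supported input law $\mu$, put
\begin{equation}
g(y)=\int e^{y\cdot Hx'-\|Hx'\|^2/2}\,d\mu(x'),\qquad u(t)=\E\ln g(t+W).
\end{equation}
The information density is
\begin{equation}\label{idef}
i(x)=D\big(N(Hx,I_n)\,\|\,f_\mu\big)=\tfrac12\|Hx\|^2-u(Hx),\qquad x\in\mathbb R^n,
\end{equation}
and every compactly supported law $\nu$ satisfies
\begin{equation}\label{golden}
\int i\,d\nu=I(\nu)+D(f_\nu\|f_\mu).
\end{equation}
We write $\E_x$ for expectation in the following experiment. The vector $x$ is sent, $Y=Hx+W$ is received, and $X'$ is drawn from the posterior $\mu_Y$ computed with the prior $\mu$. The vector $x$ is arbitrary, whereas $X'$ always lies in $\supp\mu$. Differentiation gives the familiar identities
\begin{equation}\label{der}
\partial_ju(Hx)=\lambda_j\E_xX_j',\qquad \partial_j^2u(Hx)=\lambda_j^2\,\E_x\Var(X_j'|Y).
\end{equation}

We use the standard optimality conditions \cite{Smith,Chan}. On a compact input set and for continuous $\varphi$, the functional $I(\mu)+\int\varphi\,d\mu$ has a maximizer, and $\mu$ is one if and only if its support consists of maximizers of $i+\varphi$. By strict concavity of entropy the optimal output is unique, and therefore so is the law of $HX$. If $\lambda_n=0$, we give $X_n$ an independent fair sign. The optimal law on the sphere is then unique. Unless stated otherwise, $\mu$ denotes this law, so that
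\begin{equation}\label{kkt}
i(x)\leq C\quad\text{for }\|x\|=R,\qquad i(x)=C\quad\text{for }x\in\supp\mu.
\end{equation}

Two consequences will be used repeatedly. First, uniqueness makes $\mu$ invariant under sign changes of the coordinates and under rotations among modes of equal gain. Thus $u$ is even and convex in each coordinate, and
\begin{equation}\label{mono}
u(t)\text{ is nondecreasing in each }|t_j|.
\end{equation}
Second, (\ref{golden}), (\ref{kkt}) and data processing give
\begin{equation}\label{sub}
C\leq I(\mu')+D(\mu'\|\mu)\qquad\text{for every law }\mu'\ll\mu.
\end{equation}

\section{Main results}\label{main}
Mode $m$ is called \emph{inactive} if $X_m=0$ almost surely under $\mu$, and \emph{active} otherwise. For $2\leq m\leq n$, define
\begin{equation}
S_m=\sum_{j<m}\frac{\lambda_j^2-\lambda_m^2}{\lambda_j^4},\qquad Q_m=\sum_{j<m}\Big(\frac1{\lambda_m^2}-\frac1{\lambda_j^2}\Big),
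\end{equation}
with $Q_m=\infty$ if $\lambda_m=0$. Water-filling with total power $R^2$ uses mode $m$ exactly when $R^2>Q_m$. Further, let
\begin{equation}\label{chi}
\omega(s)=\frac2{1+\sqrt{1+4s}},\qquad \chi(p)=\int_0^1\Big[2-\frac1{1+sp}-\omega(sp)\Big]ds.
\end{equation}
The function $\chi$ is concave and increases strictly from $0$ to $2$ on $[0,\infty)$. Let $c_*$ solve $\chi(c_*)=1$. Since $s\omega(s)^2=1-\omega(s)$, this is equation (14c) of \cite{DAPS}, and $c_*=(1.86093\ldots)^2<3.464$.

\textbf{Theorem 1.} Let $2\leq m\leq n$. If $R^2\leq S_m$, then mode $m$ is inactive. Conversely, if mode $m$ is inactive, then
\begin{equation}\label{upper}
R^2\leq\min\Big\{Q_m,\ \ c_*(m-1)\frac{\lambda_1^2-\lambda_m^2}{\lambda_1^2\lambda_{m-1}^2},\ \ 320(m-1)^2S_m\Big\}.
\end{equation}

If $\lambda_1=\dots=\lambda_{m-1}$, the second term equals $c_*S_m$. Since $S_n\leq\tr H^{-2}$, the next theorem shows that no absolute multiple of $S_m$ is a valid upper bound in general.

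\textbf{Theorem 2.} For every sufficiently large $n$, there is an invertible diagonal $n\times n$ matrix $H$ with the following property. For all $R$ such that
\begin{equation}\label{range}
R^2\leq\frac{\sqrt{\ln n}}{9\ln\ln n}\,\tr H^{-2},
\end{equation}
mode $n$ is inactive, and the optimal constant envelope input achieves the capacity under the weaker constraint $\|X\|\leq R$.

The ratio $\rho=R^2/\tr H^{-2}$ is the largest SNR that can be given to all the modes at once, by allocating power $\rho/\lambda_j^2$ to mode $j$. For the identity channel it is the usual SNR per dimension.

\section{Proof of Theorem 1}\label{p1}
Put $q=m-1$ and $\tau=\lambda_m^2$. Both directions concern the channel formed by the first $q$ modes, with a reward $\tau/2$ for each unit of unused power. For an input law on the ball $\|z\|\leq R$ in $\mathbb R^q$, with information density $i(z)$ in that channel, let
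\begin{equation}\label{F}
F(z)=i(z)+\frac\tau2\big(R^2-\|z\|^2\big).
\end{equation}
Proposition 1 gives the sufficient condition. Proposition 2 translates inactivity into a bound on $F$, from which Propositions 3 to 5 extract the three terms of (\ref{upper}).

\textbf{Proposition 1.} If $R^2\leq S_m$, then mode $m$ is inactive.
\begin{proof}
Let $\mu_0$ maximize $I(\nu)+\frac\tau2\int(R^2-\|z\|^2)d\nu$ over the laws on the ball in $\mathbb R^q$, and form $g$ and $F$ from $\mu_0$. By (\ref{der}),
\begin{equation}\label{lap}
\sum_{j\leq q}\lambda_j^{-4}\partial_j^2F(z)=S_m-\E_z\sum_{j\leq q}\Var(X_j'|Y).
\end{equation}
The sum of the variances is at most $R^2-\|\E[X'|Y]\|^2$. If its expectation were $R^2$, then $\nabla\ln g=H\E[X'|Y]$ would vanish identically. The second derivatives of $\ln g$, and with them the variances, would vanish as well, which contradicts $R>0$. Hence (\ref{lap}) is positive and $F$ has no interior maximum. It follows that $\mu_0$ is carried by the sphere.

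Pad $\mu_0$ with zeros to obtain a law in $\mathbb R^n$. At a point $x=(z,x_m,\dots,x_n)$ of the sphere, its information density is
\[
i(z)+\frac12\sum_{l\geq m}\lambda_l^2x_l^2\leq F(z)\leq\max F,
\]
with equality on the support. The padded law is therefore the optimal one.
\end{proof}

In the rest of this section, mode $m$ is assumed to be inactive.

\textbf{Proposition 2.} All modes $l\geq m$ are inactive. With $\mu$ regarded as a law in $\mathbb R^q$, we have $i\leq F\leq C$ on the ball, with equality on $\supp\mu$.
\begin{proof}
Let $l>m$. If $\lambda_l=\lambda_m$, mode $l$ is inactive by symmetry. Otherwise, suppose that $x\in\supp\mu$ has $x_l\neq0$, and exchange its coordinates $l$ and $m$. The function $u$ does not depend on coordinate $m$. By (\ref{idef}) and (\ref{mono}), the exchange raises $i$ by at least $(\lambda_m^2-\lambda_l^2)x_l^2/2>0$, against (\ref{kkt}). Finally, $F(z)$ is the information density of the full channel at $(z,\sqrt{R^2-\|z\|^2},0,\dots,0)$, so (\ref{kkt}) gives the second claim.
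\end{proof}

\textbf{Proposition 3.} If $\tau>0$, the powers $P_j=\E X_j^2$ satisfy $P_j\leq1/\tau-1/\lambda_j^2$ for $j\leq q$. In particular, $R^2\leq Q_m$.
\begin{proof}
A support point $z$ lies on the sphere and maximizes $F$ over the ball, so $\nabla F(z)$ is a nonnegative multiple of $z$. Thus $z_j\partial_jF(z)\geq0$, that is,
\[
\lambda_j^2z_j(z_j-\E_zX_j')\geq\tau z_j^2.
\]
Averaging over $\mu$ and comparing with the best linear estimator gives
\[
\tau P_j\leq\lambda_j^2\,\E\big(X_j-\E[X_j|Y]\big)^2\leq\frac{\lambda_j^2P_j}{1+\lambda_j^2P_j}.
\]
This proves the bound when $P_j>0$, and the bound is trivial when $P_j=0$.
\end{proof}

For the next step, and again in section \ref{p2}, let $\Lambda(s)=\frac12\int_0^s\omega$. The substitution $s=y+y^2$ with $y\geq0$ gives $\omega(s)=1/(1+y)$ and
\begin{equation}\label{Lam}
\Lambda(s)=y-\tfrac12\ln(1+y)=\max_{|\theta|<1}\Big\{\theta\sqrt s+\tfrac12\ln(1-\theta^2)\Big\},
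\end{equation}
the maximum being attained at $\theta=\sqrt{y/(1+y)}$.

\textbf{Proposition 4.} $R^2\leq c_*q\,(1-\tau/\lambda_1^2)/\lambda_q^2$.
\begin{proof}
Send $z=0$, so that $Y=W$. Let $\mu'$ be the resulting law of $X'$, and put $p_j=\lambda_j^2\E_0X_j'^2$. Define $\theta_j$ by $\E_0[W_j\lambda_jX_j']=\theta_j\sqrt{p_j}$, with $\theta_j=0$ if $p_j=0$. Bayes' rule gives
\[
\ln g(y)=\int\big(y\cdot Hx'-\tfrac12\|Hx'\|^2\big)d\mu_y(x')-D(\mu_y\|\mu).
\]
Taking the expectation at $y=W$, we obtain
\begin{equation}\label{origin}
-i(0)=\sum_j\Big(\theta_j\sqrt{p_j}-\frac{p_j}2\Big)-I(X';W)-D(\mu'\|\mu).
\end{equation}
Linear estimation of $W_j$ from $X_j'$ has mean square error $1-\theta_j^2$. The Gaussian bound on entropy therefore yields $I(X';W)\geq-\frac12\sum_j\ln(1-\theta_j^2)$. It also yields $I(\mu')\leq\frac12\sum_j\ln(1+p_j)$. When (\ref{sub}) is added to (\ref{origin}), the unknown divergence $D(\mu'\|\mu)$ cancels. By $F(0)\leq C$ and (\ref{Lam}),
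\[
\tau R^2\leq2\big(C-i(0)\big)\leq\sum_j\big[\ln(1+p_j)-p_j+2\Lambda(p_j)\big]=\sum_jp_j\big(1-\chi(p_j)\big).
\]
Let $\bar p>0$ be the average of the $p_j$, and let $\varepsilon=1-\tau/\lambda_1^2$. Since $\sum_jp_j/\lambda_j^2=R^2$, we have $\lambda_q^2R^2\leq q\bar p\leq\lambda_1^2R^2$. The last display thus implies $\sum_jp_j\chi(p_j)\leq\varepsilon q\bar p$. The function $p\chi(p)$ has an increasing derivative, so Jensen's inequality gives $\chi(\bar p)\leq\varepsilon$. Concavity of $\chi$ gives $\varepsilon\leq\chi(c_*\varepsilon)$. Hence $\bar p\leq c_*\varepsilon$, and the claim follows.
\end{proof}

\textbf{Proposition 5.} $R^2\leq320q^2S_m$.
\begin{proof}
Let $\sigma_j=(\lambda_j^2-\tau)/\lambda_j^4$. Split $\{1,\dots,q\}$ into $\mathcal A=\{j:\lambda_j^2\geq2\tau\}$ and its complement $\mathcal B$. On $\mathcal A$ we have $\lambda_j^{-2}\leq2\sigma_j$, and on $\mathcal B$ Proposition 3 gives $P_j\leq2\sigma_j$. Therefore
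\[
\Delta=\|(W_j/\lambda_j)_{j\in\mathcal A}\|+\|X_{\mathcal B}\|\qquad\text{satisfies}\qquad\E\Delta^2\leq4S_m.
\]
Let $t=1-1/(2q)$, and let $\nu$ be the law of $(tX_{\mathcal A},X_{\mathcal B})$. Dividing the outputs of $\nu$ in $\mathcal A$ by $t$ produces the output of $\mu$ plus independent noise. Comparing entropies, we get $I(\nu)\geq C-q\ln(1/t)\geq C-\ln2$. Since $i\leq C$ on the ball, (\ref{golden}) gives $D(f_\nu\|f_\mu)\leq\ln2$. By Pinsker's inequality, the two outputs are within $0.6$ in total variation.

Now consider the statistic $U=\|(Y_j/\lambda_j)_{j\in\mathcal A}\|$. It is at least $R-\Delta$ under $\mu$, and at most $tR+\Delta$ under $\nu$. The test $U>R-R/(4q)$ thus has each error probability at most $\Pr\{\Delta\geq R/(4q)\}\leq64q^2S_m/R^2$. Consequently $1-128q^2S_m/R^2\leq0.6$, which is the claim.
\end{proof}

\section{Proof of Theorem 2}\label{p2}
We first define the channel and describe its strong modes through their total power. Propositions 6 and 7 control the range and the mean of a function of this power under the posterior. Proposition 8 combines them into an expectation that is strictly below one half, and Proposition 9 turns that margin into a contraction along the weak modes.

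Set
\begin{equation}
P=\frac{\sqrt{\ln n}}{8\ln\ln n},\qquad d=\lceil20P^2\ln P\rceil,\qquad k=n-d,\qquad\gamma_l=P^{d+1-l}\quad(1\leq l\leq d),
\end{equation}
and take
\begin{equation}
H=\diag\{I_k,G\},\qquad G=k^{-1/2}\diag\{\gamma_1,\dots,\gamma_d\}.
\end{equation}
Throughout, $n$ is sufficiently large. Put $B=\gamma_1\sqrt P$. Then $\ln B\leq(\frac5{64}+o(1))\ln n$, so
\begin{equation}\label{sizes}
B\leq k^{1/10},\qquad P^{2P}=k^{o(1)}.
\end{equation}
In particular, the gains are in nonincreasing order. Since $\tr H^{-2}\leq k(1+2P^{-2})$, condition (\ref{range}) implies $R^2\leq kP$. Fix any $R$ with $R^2\leq kP$, and note that $\|G\xi\|\leq B$ whenever $\|\xi\|\leq R$.

All implied constants below are absolute. A quantity is \emph{negligible} if it is $O(k^{-c})$ for an absolute $c>0$, uniformly in $R$ and in the points considered. By (\ref{sizes}), multiplication by $P^{2P}$ or by a fixed power of $P$ preserves negligibility.

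Write $x=(a,\xi)\in\mathbb R^k\times\mathbb R^d$, and likewise $X'=(a',\xi')$ and $Y=(Y^{(1)},Y^{(2)})$. Let
\[
v=\|a\|^2/k,\qquad w=1+v,\qquad V'=\|a'\|^2/k\in[0,P],\qquad T=\|Y^{(1)}\|^2/k.
\]
When $x$ is sent, $T$ has mean $w$ and variance $(2+4v)/k$.

The law $\mu$ is invariant under rotations of the first block. In $g$, we may therefore replace $e^{y^{(1)}\cdot a'-\|a'\|^2/2}$ by its spherical average $M(V',t)$, where $t=\|y^{(1)}\|^2/k$,
\[
M(p,t)=e^{-kp/2}\,\E e^{k\sqrt{pt}\,\Theta_1},
\]
and $\Theta$ is uniform on the unit sphere of $\mathbb R^k$. The derivative of $\ln\E e^{s\Theta_1}$ is the Bessel ratio $\mathsf I_{k/2}(s)/\mathsf I_{k/2-1}(s)$. We use the known bounds (see \cite[eqs. (45), (46)]{DAPS})
\[
\frac s{\nu+\sqrt{\nu^2+s^2}}\leq\frac{\mathsf I_\nu(s)}{\mathsf I_{\nu-1}(s)}\leq\frac s{\nu-\frac12+\sqrt{(\nu-\frac12)^2+s^2}},\qquad\nu>\tfrac12,\ s>0.
\]
Defining $b_k$ by $\partial_t\ln M=\frac k2b_k$, we obtain
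\begin{equation}\label{bk}
b(p,t)\leq b_k(p,t)\leq\frac k{k-1}b(p,t),\qquad\text{where }b(p,t)=p\,\omega(pt).
\end{equation}
Here $b$ is the nonnegative root of $tb^2+b=p$. For $p\leq P$, it satisfies $b\leq P$ and $|\partial_tb|\leq P^2$. Hence $\ln M(p,\cdot)$ is $kP$-Lipschitz, and integration of (\ref{bk}) gives, for $p,v\leq P$,
\begin{equation}\label{lnM}
\ln M(p,w)=k\big[\Lambda(pw)-p/2\big]+O(P^2).
\end{equation}

Let $\alpha$ be the law of $\|a\|^2/k$ under $\mu$, and let $g_1(t)=\int M(p,t)\,d\alpha(p)$. The information density of the first block alone is $i_1(v)=kv/2-\E\ln g_1(T)$. Under $\mu$, the conditional law of $Y^{(2)}$ given $Y^{(1)}$ is a mixture of unit-covariance Gaussians whose means have norm at most $B$. The chain rule and convexity of divergence give
\begin{equation}\label{block}
i_1(v)\leq i(a,\xi)\leq i_1(v)+2B^2\qquad\text{for }\|\xi\|\leq R.
\end{equation}
In particular, $i_1(v)\leq C$ whenever $kv\leq R^2$. The variable to be studied is
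\[
Z=w\big(b(V',w)-1\big).
\]
For $v\leq P$ it satisfies $Z\geq-w$ and $|Z|=O(P^2)$.

\textbf{Proposition 6.} Let $(a,\xi)$ be sent, where $\|a\|\leq R$ and $\|\xi\|\leq R$. Outside an event of negligible probability,
\begin{equation}\label{Zrange}
-1-2wk^{-1/4}\leq Z\leq1-\frac1{3P}.
\end{equation}
\begin{proof}
Apply (\ref{sub}) to $\mu$ conditioned on $\|a\|^2\leq kp$, if this event has positive probability. The conditioned law has mutual information at most $\frac k2\ln(1+p)+B^2/2$. Hence, for all $p\geq0$,
\[
\alpha([0,p])\leq(1+p)^{k/2}e^{B^2/2-C}.
\]
Integration by parts gives
\begin{equation}\label{weights}
\int(1+p)^{-k/2}d\alpha(p)\leq e^{B^2/2-C}\Big(1+\frac k2\ln(1+P)\Big).
\end{equation}
Suppose that $|t-w|\leq k^{-1/3}$. The function $\ln g_1$ is $kP$-Lipschitz, and $\E|T-t|=O(k^{-1/3})$. Thus $i_1(v)\leq C$ implies
\begin{equation}\label{norm}
\ln g_1(t)\geq kv/2-C-O(Pk^{2/3}).
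\end{equation}
Define
\[
\Phi(p)=\tfrac12\ln(1+p)-\tfrac12(p+v)+\Lambda(pw),\qquad\mathcal E=\{p\in[0,P]:\Phi(p)<-k^{-1/4}\}.
\]
By (\ref{lnM}), the Lipschitz bound on $\ln M$, (\ref{norm}) and (\ref{weights}), the posterior probability of $\mathcal E$ given only the first block of outputs is
\[
\int_{\mathcal E}\frac{M(p,t)}{g_1(t)}d\alpha(p)\leq e^{C+O(Pk^{2/3})}\int_{\mathcal E}e^{k\Phi(p)}(1+p)^{-k/2}d\alpha(p)\leq e^{-k^{3/4}/2}.
\]
Observing $Y^{(2)}$ multiplies a posterior probability by at most $\exp(2B\|Y^{(2)}\|+B^2/2)$. This factor is at most $\exp(3k^{3/5})$ when $\|Y^{(2)}\|\leq\sqrt k$. The events $|T-w|>k^{-1/3}$ and $\|Y^{(2)}\|>\sqrt k$ have negligible probability by Chebyshev's inequality. So does the event $V'\in\mathcal E$, therefore.

It remains to examine $p\notin\mathcal E$. Write $b=b(p,w)$ and $z=w(b-1)$. Using $p=b(1+wb)$, (\ref{Lam}) with $y=wb$, and $\ln s\leq s-1$, we find
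\begin{align}
2\Phi(p)&=\ln\Big(b+\frac1{1+wb}\Big)+1-b-w(b-1)^2\nonumber\\
&\leq\frac1{1+w+z}-\frac{z^2}w=\frac{(z+1)\big(w-z(z+w)\big)}{w(1+w+z)}.\label{Phi}
\end{align}
If $-w\leq z\leq-1$, then $w-z(z+w)\geq w$ and $1\leq1+w+z\leq w$, so $2\Phi(p)\leq(z+1)/w$. This gives the left inequality in (\ref{Zrange}). If $z\geq0$, then (\ref{Phi}) gives
\[
z^2\leq\frac w{1+w}+2wk^{-1/4}\leq1-\frac1{P+2}+2wk^{-1/4},
\]
which gives the right inequality for large $n$.
\end{proof}

\textbf{Proposition 7.} Let $(a,\xi)\in\supp\mu$ satisfy $\|\xi\|^2\geq k^{1/4}$, and let $\tilde x=(a,\tilde\xi)$ for any $\tilde\xi$ with $\|\tilde\xi\|\leq R$. Then $\E_{\tilde x}Z\geq-\epsilon$, where $\epsilon$ is negligible.
\begin{proof}
Keep $\tilde\xi$ fixed and regard $i(a,\tilde\xi)$ as a function $\psi(v)$ of $v\geq0$. We differentiate it by the radial identity used in \cite{DAPS,Liu}. Let $T_j=T+\chi^2_{2j}/k$, with an independent chi-square variable and $T_0=T$. The law of $kT$ is a Poisson$(kv/2)$ mixture of the laws $\chi^2_{k+2N}$. Hence, for a function $\phi$ of at most linear growth,
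\[
\frac d{dv}\E\phi(T_j)=\frac k2\,\E\big[\phi(T_{j+1})-\phi(T_j)\big].
\]
If $\phi'$ is bounded and continuous, integration by parts against the $\chi_2^2$ density shows that this equals $\E\phi'(T_{j+1})$. Derivatives at $v=0$ are one-sided.

Viewed as a function of $(t,y^{(2)})$, $\ln g$ has $t$-derivative $\frac k2\beta(t,y^{(2)})$, where $\beta\in[0,2P]$ is the posterior mean of $b_k(V',t)$. Consequently,
\begin{equation}\label{psi}
\psi'(v)=\frac k2\Big(1-\E\beta(T_1,Y^{(2)})\Big),\qquad
\psi''(v)=-\frac{k^2}4\,\E\Big[\beta(T_2,Y^{(2)})-\beta(T_1,Y^{(2)})\Big],
\end{equation}
where $Y^{(2)}\sim N(G\tilde\xi,I_d)$ is independent of the $T_j$. In law, $kT_j$ is the sum of $(\|a\|+W_1)^2$ and an independent $\chi^2_{k-1+2j}$ variable. The ratio of the $\chi^2_{N+2}$ and $\chi^2_N$ densities at $s$ is $s/N$. The total variation distance between $T_j$ and $T_{j+1}$ is therefore $O(k^{-1/2})$, uniformly in $v$, and $\psi''=O(Pk^{3/2})$.

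Now take $v$ at the given support point, and put $\delta=k^{-3/4}$. The hypothesis on $\xi$ says that $k(v+\delta)\leq R^2$, so $i_1(v+\delta)\leq C$. Also, (\ref{kkt}) and (\ref{block}) give $i_1(v)\geq C-2B^2$. Another use of (\ref{block}) yields $\psi(v+\delta)-\psi(v)\leq4B^2$. By Taylor's formula,
\[
\frac{\psi'(v)}k\leq\frac{4B^2}{k\delta}+O(Pk^{1/2}\delta)=O(k^{-1/20}).
\]
Insert this in (\ref{psi}) and replace $T_1$ by $T$, at a cost of $O(Pk^{-1/2})$. The result is $\E_{\tilde x}b_k(V',T)\geq1-O(k^{-1/20})$. Finally,
\[
|b_k(V',T)-b(V',w)|\leq\frac P{k-1}+P^2|T-w|,
\]
and the right side has negligible expectation.
\end{proof}

\textbf{Proposition 8.} Under the hypotheses of Proposition 7,
\begin{equation}\label{half}
\E_{\tilde x}P^{-2(V'-v)}\leq\frac12\Big(1-\frac1{7P}\Big).
\end{equation}
\begin{proof}
Let $\kappa=1/(3P)$, and let $\bar Z$ be $Z$ clipped to $[-1,1-\kappa]$. By Proposition 6 and $|Z|=O(P^2)$, the expectation of $|Z-\bar Z|$ is negligible. By Proposition 7, $\E_{\tilde x}\bar Z$ is thus nonnegative up to a negligible error.

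The equation $V'=b(1+wb)$, with $b=b(V',w)$, can be rewritten as
\[
V'-v=(1+Z)(2+Z/w).
\]
The second factor is at least one, and it is at most two when $Z\leq0$. So (\ref{Zrange}) implies $V'-v\geq1+\bar Z-4wk^{-1/4}$. On the exceptional event we use $P^{-2(V'-v)}\leq P^{2P}$. The left side of (\ref{half}) is therefore at most $\E_{\tilde x}P^{-2(1+\bar Z)}$ plus a negligible term.

For $z\in[-1,1-\kappa]$,
\[
P^{-2(1+z)}\leq\frac{1-\kappa-z}{2-\kappa}+P^{-2},
\]
because the left side is convex and the inequality holds at both endpoints. Since $(1-\kappa)/(2-\kappa)\leq\frac12-\frac\kappa4$, the left side of (\ref{half}) is at most $\frac12-\frac1{12P}+P^{-2}$ plus a negligible term. For large $n$ this is below $\frac12-\frac1{14P}$.
\end{proof}

We now measure the amplitude that is left for the weak modes $l,\dots,d$. Define
\[
r_l(x)=\Big(\frac1k\sum_{j\geq l}\xi_j^2\Big)^{1/2},\qquad K_l=\max_{x\in\supp\mu}r_l(x)\,P^{2\|a\|^2/k}.
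\]

\textbf{Proposition 9.} For $1\leq l<d$,
\begin{equation}\label{contract}
K_{l+1}\leq\max\Big\{\Big(1-\frac1{8P}\Big)K_l,\ k^{-3/8}P^{2P}\Big\}.
\end{equation}
Moreover, if $\gamma_lK_l\leq\frac12$, then $K_{l+1}=0$.
\begin{proof}
Take $x=(a,\xi)\in\supp\mu$, with $\xi_l\geq0$ by symmetry, and put $r=r_{l+1}(x)$. We move all the power of the weak modes after $l$ into weak mode $l$.

First set $\xi_{l+1},\dots,\xi_d$ to zero. By (\ref{idef}) and (\ref{mono}), this lowers $i$ by at most $\gamma_{l+1}^2r^2/2=P^{-2}\gamma_l^2r^2/2$. Next, raise the received coordinate $s=(G\xi)_l$ from its value $s_0\geq0$ to $s_1=\sqrt{s_0^2+\gamma_l^2r^2}$, and call the moving input $x(s)$. This path stays in the ball, keeps the block $a$ unchanged and ends on the sphere. Since $i(x(s_1))\leq C=i(x)$,
\begin{equation}\label{exchange}
\frac12(1-P^{-2})\gamma_l^2r^2\leq\int_{s_0}^{s_1}\partial_{k+l}u\big(Hx(s)\big)\,ds.
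\end{equation}
The posterior sample lies in $\supp\mu$, so the definition of $K_l$ gives
\begin{equation}\label{post}
|(G\xi')_l|\leq\gamma_lK_lP^{-2V'}.
\end{equation}

If $r<k^{-3/8}$, then $rP^{2v}\leq k^{-3/8}P^{2P}$. Otherwise $\|\xi\|^2\geq k^{1/4}$, and Proposition 8 applies at every $x(s)$. By (\ref{der}) and (\ref{post}), the integrand in (\ref{exchange}) is then at most $\frac12(1-\frac1{7P})\gamma_lK_lP^{-2v}$. Since $s_1-s_0\leq\gamma_lr$, we obtain
\[
rP^{2v}\leq\frac{1-1/(7P)}{1-P^{-2}}K_l\leq\Big(1-\frac1{8P}\Big)K_l.
\]
This proves (\ref{contract}).

Suppose now that $\gamma_lK_l\leq\frac12$. Then (\ref{der}) and (\ref{post}) give $\partial_{k+l}^2u\leq\frac14$ everywhere. As $u$ is even in this coordinate, the integrand in (\ref{exchange}) is at most $s/4$, and the integral is at most $\gamma_l^2r^2/8$. Hence (\ref{exchange}) forces $r=0$ at every support point.
\end{proof}

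To finish, note that $K_1\leq P^{2P+1/2}$. Iterating (\ref{contract}) and using $d\geq20P^2\ln P$ and (\ref{sizes}), we get
\[
K_{d-1}\leq\max\Big\{e^{-(d-2)/(8P)}P^{2P+1/2},\ k^{-3/8}P^{2P}\Big\}\leq\frac1{2P^2}=\frac1{2\gamma_{d-1}}.
\]
The second part of Proposition 9 gives $K_d=0$, that is, mode $n$ is inactive.

It follows that $u$ does not depend on its last coordinate. Any point of the ball can be brought to the sphere by increasing $|x_n|$, and by (\ref{idef}) this does not decrease $i$. Therefore $i\leq C$ on the whole ball, and (\ref{golden}) gives $I(\nu)\leq C$ for every peak-limited input $\nu$. Theorem 2 is proved.

\section{Asymptotic behavior}\label{asym}
\textbf{Corollary 1.} For $H=\diag\{\lambda,1\}$ with $\lambda>1$, let $R^t$ be the infimum of the envelopes at which the second mode is active. Then
\begin{equation}
\frac{\sqrt{\lambda^2-1}}{\lambda^2}\leq R^t\leq\min\{\lambda,\,1.861\}\,\frac{\sqrt{\lambda^2-1}}{\lambda^2}.
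\end{equation}
Thus the ratio of $R^t$ to the water-filling threshold $\sqrt{1-\lambda^{-2}}$ never exceeds one, tends to one as $\lambda\to1$, and is of order $1/\lambda$ as $\lambda\to\infty$. For each fixed $R\leq1/2$, the second mode is active for $\lambda$ near one, inactive at $\lambda=\sqrt2$, and active again for large $\lambda$.
\begin{proof}
Apply Theorem 1 with $S_2=(\lambda^2-1)/\lambda^4$ and $Q_2=\lambda^2S_2$. For the last statement, $S_2$ equals $1/4$ at $\lambda=\sqrt2$ and tends to zero at both ends of $(1,\infty)$.
\end{proof}
These are the trends observed numerically in \cite{RC}.

\textbf{Corollary 2.} Let $H$ be invertible. The constant envelope and peak-limited capacities are equal if $R^2\leq\tr H^{-2}$, and they differ if $R^2>c_*n/\lambda_n^2$. Let $\rho_n$ be the supremum of $R^2/\tr H^{-2}$ over all invertible $n\times n$ channels and all envelopes for which they are equal. Then, for all large $n$,
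\begin{equation}\label{rho}
\frac{\sqrt{\ln n}}{9\ln\ln n}\leq\rho_n\leq c_*n.
\end{equation}
\begin{proof}
Append a mode of gain zero. By uniqueness, the two capacities are equal exactly when this mode is inactive. Since $S_{n+1}=\tr H^{-2}\geq\lambda_n^{-2}$, Theorem 1 gives the first two claims and the upper bound in (\ref{rho}). Theorem 2 gives the lower bound.
\end{proof}
The sufficient condition contains the condition $R^2\leq n/\lambda_1^2$ of \cite{DBK}, and it is strictly weaker unless all the gains are equal. The constant $c_*$, obtained in \cite{DAPS} as a limit for identity channels, bounds $\lambda_n^2R^2/n$ for every invertible channel on which a constant envelope is lossless.

\textbf{Corollary 3.} Among channels with $\lambda_1=\dots=\lambda_{m-1}>\lambda_m$, mode $m$ is inactive for $R^2\leq S_m$ and active for $R^2>c_*S_m$. Neither of the constants $1$ and $c_*$ can be improved uniformly over these channels and over $m$.
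\begin{proof}
Theorem 1 gives the first statement. We have $Q_m/S_m=\lambda_1^2/\lambda_m^2$, which can be arbitrarily close to one, so the constant $1$ is optimal. For $c_*$, take $m=n$, $\lambda_1=1$ and $\lambda_n=0$. Then $S_n=n-1$. By \cite[Theorem 2]{DAPS}, mode $n$ is inactive exactly when $R\leq\bar R_{n-1}$, and $\bar R_{n-1}^2/(n-1)\to c_*$.
\end{proof}

\section{Numerical results}\label{num}
The table evaluates the formulas of Theorem 1 for the weakest mode of three channels. The bounds are rounded outward.
\begin{center}
\begin{tabular}{lccc}
\hline
Gains & Inactive for $R^2$ up to & Active for $R^2$ above & Water-filling threshold $Q_n$\\
\hline
$(10,\,1)$ & $0.0099$ & $0.0343$ & $0.99$\\
$(10,\,5,\,1)$ & $0.0483$ & $0.275$ & $1.95$\\
$(1.1,\,1.05,\,1)$ & $0.227$ & $0.267$ & $0.267$\\
\hline
\end{tabular}
\end{center}
For the first channel, \cite{RC} reports $R^t=0.1647$, whose square $0.0271$ lies between the two bounds. In the second, the weakest mode is already active at one seventh of the power that water-filling requires. In the third, the gains are close and the two bounds differ by less than $18\%$. Theorem 2 is not illustrated, because its proof applies only in dimensions far beyond those of any practical system.

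\section{Conclusion}\label{conc}
Under a constant envelope, mode $m$ comes into use at a power between $S_m$ and $320(m-1)^2S_m$, and never later than under water-filling. The upper factor reduces to the optimal constant $c_*$ when the stronger gains are equal. For general gains it must grow with the dimension, and the channels that show this make a constant envelope exactly optimal under a peak constraint at an unbounded SNR per mode. Two questions are left open. The true growth of $\rho_n$ within (\ref{rho}) is not determined. It is also not shown that an active mode stays active as $R$ increases; Theorem 1 only confines every change of activity to the stated range.

\end{document}
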